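# Online Markov Decision Processes with Max-Min Fairness: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an agent who collects $K\ge2$ types of rewards in an unknown communicating MDP and is judged by the smallest of the $K$ averages. Cheung (2020) proposed Algorithm TMWU-UCRL2 for this problem, with the regret bound $\tilde O(D/T^{1/3}+D\sqrt{\Gamma SA/T})$. We give a short proof of this bound for the same algorithm, with explicit constants. The main observation is that the algorithm's own threshold counter bounds the error of linearizing a soft minimum of the total rewards. The rest of the analysis needs one Bellman inequality, one martingale, and one sum over visit counts. The proof also removes an additive term of order $DS^2A/T$ that arises in the original analysis.

## 1. Model, and a Brief Literature Review

We work in the model of (Cheung, 2020). There are a finite state space $\mathcal S$, finite action sets $\mathcal A_s$, an initial state $s_1$, and a known horizon $T$. At time $t$, the agent plays $a_t\in\mathcal A_{s_t}$ and observes the next state $s_{t+1}$ together with a reward vector $V_t\in[0,1]^K$.

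Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. Given $\mathcal F_t$, the joint law of $(s_{t+1},V_t)$ depends only on $(s_t,a_t)$. This law is unknown, and its coordinates may be correlated. We write $p(s,a)=p(\cdot|s,a)$ for the law of the next state and $v(s,a)$ for the mean reward vector.

**Assumption 1.** *The diameter*
$$D=\max_{s,s'}\ \min_{\text{stationary }\pi}\mathbb E[\text{number of steps from } s \text{ to } s' \text{ under }\pi]$$
*is finite.*

We have $D\ge1$ whenever there are at least two states, and we take $D=1$ for a single state. The regret is
$$\mathrm{Reg}=\mathrm{opt}(\mathsf P)-\min_k\frac1T\sum_{t=1}^TV_{t,k},\qquad\text{where}\quad \mathrm{opt}(\mathsf P)=\max_x\min_k\sum_{s,a}x(s,a)v_k(s,a).$$
Here $x$ ranges over the probability distributions on state-action pairs that satisfy
$$\sum_{a}x(s',a)=\sum_{s,a}x(s,a)\,p(s'|s,a)\qquad\text{for all }s'.\tag{1}$$

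We put $S=|\mathcal S|$ and let $SA$ be the number of state-action pairs. We let $\Gamma$ be the largest support size of any $p(s,a)$.

**Literature Review.** The algorithm and its regret rate are due to (Cheung, 2020), which builds on the gradient threshold procedure of (Cheung, 2019a;b). These are the closest works, and we know of no other proof of the theorem. The proof in (Cheung, 2020) invokes the regret theorem for Multiplicative Weight Update (MWU), splits the scalarized regret into five terms, and bounds them in separate lemmas.

We borrow several ideas. The soft minimum is the usual MWU potential (Arora et al., 2012), and an exponential potential is used for max-min bandit allocation in (Harada et al., 2025). Scoring a reward with the *next* weight vector is the "be the leader" device of (Kalai & Vempala, 2005). Optimism, the span bound, and the sum of inverse square roots of counts come from (Jaksch et al., 2010), and we reprove what we need of them. The Cauchy–Schwarz step that produces $\Gamma$ is from (Fruit et al., 2018). Adding a telescoping term to a reward is reward shaping (Ng et al., 1999).

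Beyond textbook facts, we quote only the empirical Bernstein and Azuma–Hoeffding inequalities. Both are stated in Appendix A.

## 2. Algorithm TMWU-UCRL2

We recall the algorithm of (Cheung, 2020), which takes a parameter $\delta\in(0,1)$. Time is divided into episodes, and episode $m$ starts at time $\tau(m)$.

**Confidence regions.** Let $N_m(s,a)$ count the plays of $(s,a)$ before time $\tau(m)$, and put $N_m^+=\max\{1,N_m\}$. Each scalar $v_k(s,a)$ or $p(s'|s,a)$ is estimated by its sample mean $\hat z$, which is $0$ if there are no samples. The estimate is given the radius
$$\sqrt{\frac{2\hat z\lambda}{N_m^+(s,a)}}+\frac{3\lambda}{N_m^+(s,a)},\qquad \lambda=\log\frac{12\,C\,\tau(m)^2}{\delta},\tag{2}$$
where $C=KSA$ for rewards and $C=S^2A$ for transitions. The region $H_m^v(s,a)$ consists of the vectors in $[0,1]^K$ whose coordinates lie within these radii of their estimates. The region $H_m^p(s,a)$ is defined likewise among probability vectors on $\mathcal S$.

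**Scalarization by MWU.** With $\eta=T^{-2/3}$ and $R_{t,k}=\sum_{q<t}V_{q,k}$, the weights and the optimistic rewards are
$$\theta_{t,k}=\frac{e^{-\eta R_{t,k}}}{\sum_{j}e^{-\eta R_{t,j}}},\qquad \tilde r_m(s,a)=\max_{\bar v\in H_m^v(s,a)}\theta_{\tau(m)}^\top\bar v\ \in[0,1].$$

**EVI.** Write $\mathrm{sp}(u)=\max u-\min u$, and define
$$(B_mu)(s)=\max_{a\in\mathcal A_s}\Big\{\tilde r_m(s,a)+\max_{\bar p\in H_m^p(s,a)}\bar p^\top u\Big\}.$$
Extended Value Iteration (EVI) computes $u_0=0$ and $u_{i+1}=B_mu_i$ until $\mathrm{sp}(u_{i+1}-u_i)\le1/\sqrt{\tau(m)}$. It always stops, as we check in Appendix B. For the final $i$, the policy $\tilde\pi_m(s)$ is a maximizing action in $(B_mu_i)(s)$. For the analysis we set $h_m=u_i-\min u_i$.

**Stopping Criteria.** Each episode starts with $\Psi=0$ and $\nu_m\equiv0$, and continues while
$$\Psi\le1\qquad\text{and}\qquad\nu_m(s_t,\tilde\pi_m(s_t))<N_m^+(s_t,\tilde\pi_m(s_t)).$$
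At each step, the agent plays $a_t=\tilde\pi_m(s_t)$, adds $1$ to $\nu_m(s_t,a_t)$, and adds $\|\theta_{t+1}-\theta_{\tau(m)}\|_1$ to $\Psi$. The run ends after $T$ steps.

## 3. Main Results and Analysis

The following is Theorem 2 of (Cheung, 2020), with constants.

**Theorem 1.** *Let $L=\log(12KS^2AT^2/\delta)$. With probability at least $1-2\delta$, TMWU-UCRL2 has*
$$\mathrm{Reg}\le\frac{6D+\log K}{T^{1/3}}+52\,D\sqrt{\frac{\Gamma SAL}{T}}.$$

The first term is the price of balancing the reward types, and the second is the price of learning. Let $m(t)$ be the episode containing $t$, and let $M=m(T)$. We track the soft minimum
$$\Phi_t=-\frac1\eta\log\Big(\frac1K\sum_ke^{-\eta R_{t,k}}\Big).$$
We have $\Phi_1=0$, and keeping only the largest summand gives $\Phi_{T+1}\le\min_kR_{T+1,k}+(\log K)/\eta$. For $t$ in episode $m$, Jensen's inequality gives
$$\Phi_{t+1}-\Phi_t=\frac1\eta\log\sum_k\theta_{t+1,k}\,e^{\eta V_{t,k}}\ \ge\ \theta_{t+1}^\top V_t\ \ge\ \theta_{\tau(m)}^\top V_t-\|\theta_{t+1}-\theta_{\tau(m)}\|_1.\tag{3}$$
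The subtracted term is exactly the increment of $\Psi$. This counter is at most $1$ before the last step of an episode, hence at most $3$ after it. Summing (3) shows that, with certainty,
$$\min_kR_{T+1,k}\ \ge\ \sum_{t=1}^T\theta_{\tau(m(t))}^\top V_t-3M-\frac{\log K}{\eta}.\tag{4}$$

A single sum will control both the learning error and the number of episodes ended by visit counts. Define
$$W=\sum_{t=1}^T\frac1{\sqrt{n_t}},\qquad\text{where } n_t=N^+_{m(t)}(s_t,a_t).$$

**Lemma 1.** *On every run, $W\le3\sqrt{SAT}$ and $M\le1+\sqrt{2\eta}\,T+W$.*

Call episode $m$ *good* if $v(s,a)\in H_m^v(s,a)$ and $p(s,a)\in H_m^p(s,a)$ for all $s,a$. The next lemma is the usual union bound, given in Appendix A.

**Lemma 2.** *With probability at least $1-\delta$, all episodes are good.*

For $t$ in episode $m$, define the shaped reward
$$Y_t=\theta_{\tau(m)}^\top V_t+h_m(s_{t+1})-h_m(s_t).$$
Note that $\mathcal F_t$ determines $m(t)$, $h_{m(t)}$, $n_t$, and whether episode $m(t)$ is good.

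**Proposition 1.** *If $t$ lies in a good episode $m$, then $0\le h_m\le D$ and*
$$\mathbb E[Y_t\mid\mathcal F_t]\ \ge\ \mathrm{opt}(\mathsf P)-11D\sqrt{\Gamma L/n_t}.$$

**Proof of Theorem 1.** The variables
$$X_t=\mathbf 1\{m(t)\text{ is good}\}\,\big(\mathbb E[Y_t\mid\mathcal F_t]-Y_t\big)$$
are martingale differences, and $|X_t|\le1+D\le2D$ by Proposition 1. By Azuma–Hoeffding, $\sum_tX_t\le3D\sqrt{TL}$ with probability at least $1-\delta$.

Suppose that this holds and that all episodes are good, which together have probability at least $1-2\delta$. Within each episode, the $h_m$ terms of $Y_t$ telescope to at most $D$. Therefore
$$\sum_t\theta_{\tau(m(t))}^\top V_t\ \ge\ \sum_tY_t-DM\ \ge\ T\,\mathrm{opt}(\mathsf P)-11D\sqrt{\Gamma L}\,W-3D\sqrt{TL}-DM.$$
Substituting into (4) and applying Lemma 1 gives
$$\begin{aligned}T\cdot\mathrm{Reg}&\le\frac{\log K}\eta+4DM+11D\sqrt{\Gamma L}\,W+3D\sqrt{TL}\\&\le\frac{\log K}\eta+6D\sqrt\eta\,T+(4+12+33+3)\,D\sqrt{\Gamma SATL}.\end{aligned}$$
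Set $\eta=T^{-2/3}$ and divide by $T$. ∎

Both remaining proofs use the identity, valid for probability vectors $\mu,\mu'$,
$$\tfrac12\|\mu-\mu'\|_1=\sum_i(\mu_i-\mu'_i)^+.\tag{5}$$
It lets us look only at the coordinates where $\mu$ loses mass.

**Proof of Lemma 1.** Suppose that time $t$ is the $j$-th play of the pair $(s_t,a_t)$. The count criterion gives $j\le2n_t$. A pair played $J$ times therefore contributes at most $\sum_{j\le J}\sqrt{2/j}\le3\sqrt J$ to $W$. Cauchy–Schwarz over the $SA$ pairs yields $W\le3\sqrt{SAT}$.

To bound $M$, it suffices to show that every episode $m<M$ satisfies
$$\sum_{t:\,m(t)=m}\Big(\sqrt{2\eta}+\frac1{\sqrt{n_t}}\Big)\ge1.$$
If the count criterion ended the episode, then some pair was played $n=N_m^+(s,a)$ times during it. These plays contribute at least $n/\sqrt n\ge1$.

Otherwise the episode ended with $\Psi>1$. In one step, the numerator of $\theta_{t,k}$ is multiplied by at least $e^{-\eta}\ge1-\eta$, and the denominator does not increase. Hence $\theta_{t,k}-\theta_{t+1,k}\le\eta\theta_{t,k}$, and (5) gives $\|\theta_{t+1}-\theta_t\|_1\le2\eta$. If the episode has length $\ell$, each of its $\ell$ increments of $\Psi$ is then at most $2\eta\ell$. So $1<2\eta\ell^2$, that is, $\ell\sqrt{2\eta}>1$. ∎

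**Proof of Proposition 1.** We drop the index $m$, and write $\theta=\theta_{\tau(m)}$ and $\phi=\max(Bh-h)$. The operator $B$ is monotone and commutes with adding constants. Thus $u_1\le u_0+1$ implies $u_{i+1}\le u_i+1$ for all $i$, and so $\phi\le1$. Since the episode is good,
$$\theta^\top v(s,a)+p(s,a)^\top h-h(s)\ \le\ (Bh-h)(s)\ \le\ \phi\ \le\ 1\qquad\text{for all }s,a.\tag{6}$$

*Optimism.* Average (6) against an optimal solution $x^*$ of $(\mathsf P)$. The $h$ terms cancel by (1). As $\theta$ is a probability vector,
$$\phi\ \ge\ \theta^\top\sum_{s,a}x^*(s,a)v(s,a)\ \ge\ \mathrm{opt}(\mathsf P).$$

*Span.* By (6), no action increases $h$ by more than $1$ in expectation. Start at a state where $h=0$, and follow a policy that reaches a maximizer of $h$ in expected time at most $D$. Optional stopping, which applies because $h$ is bounded and the travel time is integrable, gives $\max h\le D$.

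*The played action.* Put $b=\sqrt{\Gamma L/n_t}$. Since $n_t\le\tau(m)$, we have $b\ge1/\sqrt{\tau(m)}$. From here on, $\tilde r,v,p,H^p$ are evaluated at $(s_t,a_t)$. By the choice of $a_t$ and the stopping rule of EVI, some $\bar p\in H^p$ satisfies
$$\tilde r+\bar p^\top h-h(s_t)=(Bh-h)(s_t)\ \ge\ \phi-b\ \ge\ \mathrm{opt}(\mathsf P)-b.\tag{7}$$

We now pass to the true model. Consider the two errors
$$\tilde r-\theta^\top v\qquad\text{and}\qquad\Delta=\sum_{s'}\big(p(s')-\bar p(s')\big)^+.$$
The first is at most twice the largest reward radius. Only states in the support of $p$ contribute to $\Delta$, so $\Delta$ is at most twice the sum of their radii. There are at most $\Gamma$ such states, and by Cauchy–Schwarz their estimates satisfy $\sum\sqrt{\hat p(s')}\le\sqrt\Gamma$. Both errors are also at most $1$. By (2) and $\lambda\le L$, each is therefore at most
$$\min\{1,\ 2\sqrt2\,b+6b^2\}\le5b,$$
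where we use the first entry if $b\ge1/5$ and the second otherwise.

Finally, (5) and $0\le h\le D$ give $(\bar p-p)^\top h\le D\Delta$. With (7), we obtain
$$\mathbb E[Y_t\mid\mathcal F_t]=\theta^\top v+p^\top h-h(s_t)\ \ge\ \mathrm{opt}(\mathsf P)-b-5b-5Db\ \ge\ \mathrm{opt}(\mathsf P)-11Db.\qquad∎$$

**Comparison with the original analysis.** The left column uses the numbering of (Cheung, 2020).

| Original argument | Replacement |
|---|---|
| MWU regret theorem and two lag sums (Theorem 3, Lemma 4) | Inequality (3) |
| Five-term decomposition, a primal-dual pair of LPs, and a quoted span bound (Lemma 3, Theorem 6(ii)) | Proposition 1, via (6) |
| Separate martingales for rewards and transitions (Lemmas 6, 7) | One martingale |
| Four summation lemmas (Lemmas 5, 8, 9, 10) and a quoted doubling count | The sum $W$ |
| Two-case stability estimate for the weights (equation (9)) | One step of (5) |

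The original Lemma 7 sums the transition radii over all $S$ states, which adds $\tilde O(DS^2A/T)$ to the regret. The $\tilde O$ notation of (Cheung, 2019b) suppresses such terms, but the two main terms do not always dominate this one. For example, if $T=S^2$ and $D,\Gamma,A$ are polylogarithmic in $S$, then $DS^2A/T\ge1$, while Theorem 1 gives $\tilde O(S^{-1/2})$. Because (5) confines the sum to the support of $p$, the extra term never appears here.

## A. Auxiliary Results, and Proof of Lemma 2

**Theorem 2** (Hoeffding, 1963; Azuma, 1967)**.** *If $X_1,\dots,X_T$ are martingale differences with $|X_t|\le c$, then $\sum_tX_t\le c\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.*

**Theorem 3** (Audibert et al., 2009, Theorem 1)**.** *Let $Z_1,\dots,Z_n\in[0,1]$ be i.i.d., with sample mean $\hat z$ and $\hat\sigma^2=\frac1n\sum_i(Z_i-\hat z)^2$. For each $y>0$, with probability at least $1-3e^{-y}$,*
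$$|\hat z-\mathbb EZ_1|\le\sqrt{2\hat\sigma^2y/n}+3y/n.$$

**Proof of Lemma 2.** The argument is that of (Cheung, 2020). Draw in advance an i.i.d. sequence of outcomes for each pair, and reveal its $n$-th entry at the $n$-th play.

The reward parameters form a family of $C=KSA$ scalars, and the transition parameters a family of $C=S^2A$ scalars. For each scalar and each $n\ge1$, apply Theorem 3 to the first $n$ samples with $y=\log(12Cn^2/\delta)$. The failure probability for each family is at most $\sum_n\delta/(4n^2)\le\delta/2$.

Since $\hat\sigma^2\le\hat z$ and $N_m(s,a)\le\tau(m)$, the radius (2) is at least the resulting bound at $n=N_m(s,a)$. For an unplayed pair, the radius exceeds $1$. ∎

## B. Termination of EVI

This appendix only verifies that the algorithm is well defined. Cheung (2020) quotes termination from (Jaksch et al., 2010), where the regions are $\ell_1$ balls. We check it for the regions (2), combining their observation that optimistic transitions give mass to a best state with the standard span contraction argument (Puterman, 1994).

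Fix an episode $m$, and put $B=B_m$ and $\alpha=1/\tau(m)$. Let $z$ be a state maximizing a vector $u$. Each $H_m^p(s,a)$ contains a vector $q$ with $q(z)\ge\alpha$. Indeed, with $e_z$ the point mass at $z$, take $q=(1-\alpha)\hat p+\alpha e_z$ if the pair has been played, and $q=e_z$ otherwise.

Among the maximizers of $\bar p^\top u$ over this region, choose one with the largest $\bar p(z)$. Then $\bar p(z)\ge q(z)\ge\alpha$. Otherwise we could move a little mass to $z$ from a state where $\bar p$ exceeds $q$, staying in the region without lowering $\bar p^\top u$.

Suppose that $z$ maximizes both $u$ and $w$, and put $d=u-w$. Using the optimal choices for $Bu$ in $Bw$, and conversely, gives
$$\alpha d(z)+(1-\alpha)\min d\ \le\ Bu-Bw\ \le\ \alpha d(z)+(1-\alpha)\max d.$$
Hence $\mathrm{sp}(Bu-Bw)\le(1-\alpha)\,\mathrm{sp}(u-w)$.

For arbitrary $u,w$, cut the segment between them into finitely many pieces, each with a common maximizing state. Adding the inequalities for the pieces gives the same bound. Thus $\mathrm{sp}(u_{i+1}-u_i)\le(1-\alpha)^i\to0$, and EVI stops. ∎
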